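\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE\bf A Short Proof of a Corrected J-Spectral Factorization Condition for the Physical Realizability of a Stable Transfer Function Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Thien, Vuglar and Petersen states that, under two spectral assumptions, a strictly proper transfer function matrix has a minimal quantum implementation with only direct feedthrough noise if and only if an associated rational matrix has a J-spectral factorization. We show that the ``if'' half is false. We then give a short proof that, for a stable transfer function matrix, the equivalence holds when the implementation is required to be stable instead of minimal. Under the two original assumptions, the same argument characterizes minimal implementations by two further conditions on the factor.
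\end{abstract}

\section{INTRODUCTION}

A linear state-space model describes a quantum device only if its coefficients satisfy the physical realizability identities of James, Nurdin and Petersen~\cite{JNP}. Meeting these identities may require extra vacuum noise inputs. Vuglar and Petersen~\cite{VP} showed that the direct feedthrough noise is enough when a certain Riccati equation has a non-singular, real, skew-symmetric solution.

Thien, Vuglar and Petersen~\cite[Theorem~4]{TVP}, following Molinari~\cite{Molinari}, proposed an equivalent condition in terms of J-spectral factorization. \emph{Their theorem cannot be proved as stated, because its sufficiency half is false.} Their argument asserts that every factor has the same McMillan degree as the given transfer function, and it does not check that the resulting Riccati solution is non-singular. We give two counterexamples, one for each of these points, which can be verified by hand.

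In this paper we prove the necessity half in full, and we correct the equivalence in two ways. The first correction keeps the factorization problem of~\cite{TVP} and asks for a stable implementation instead of a minimal one. Stability of the transfer function is then the only spectral assumption needed. The second keeps minimality and both assumptions of~\cite{TVP}, and adds a pole condition and a non-singularity condition on the factor. The non-singularity condition is redundant outside a set of systems of measure zero.

The proof realizes the transfer function and its factor together, so that a single Lyapunov equation yields the Riccati solution. This replaces the determinant identities, degree counts and matching of realizations in~\cite{TVP}. If the solution is singular, its kernel is removed by adding one state at a time.

Several ingredients are known. The formula for the factor is taken from~\cite{TVP}. Stacking a function with a spectral factor is the idea behind Darlington synthesis~\cite{AV}. The Lyapunov description of the stacked function is a skew-symmetric version of one given by Alpay and Rakowski~\cite{AR}, who point out that the associated matrix may be singular. For square functions it is non-singular, as in the realizability test of Sichani and Petersen~\cite{SP}. Our addition of states is similar in spirit to the augmentation in~\cite[Section~III-B]{JNP}, which treats a singular commutation matrix rather than a singular Riccati solution.

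Section~\ref{sec:back} sets up the model and the Riccati equation. Section~\ref{sec:main} states and proves the corrected theorem. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:conc} concludes.

\section{BACKGROUND AND PRELIMINARY RESULTS}\label{sec:back}

\subsection{Quantum Linear Systems}

All matrices are real, and all rational functions have real coefficients. We write $W^\sim(s)=W(-s)^T$. A proper rational matrix is \emph{stable} if it is analytic in $\re s\ge0$, and a realization is \emph{stable} if its state matrix is Hurwitz. For even $k$, let $\Theta_k$ be the $k\times k$ matrix
\[
\Theta_k=\diag(J,\dots,J),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\]
so that $\Theta_k^T=\Theta_k^{-1}=-\Theta_k$.

We study quantum stochastic differential equations
\begin{equation}\label{sys}
\begin{split}
dx&=Ax\,dt+B\,du+B_v\,dv,\\
dy&=Cx\,dt+dv.
\end{split}
\end{equation}
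The state $x$, the input $u$ and the output $y$ have even positive dimensions $n$, $n_u$ and $n_y$. The direct feedthrough vacuum noise $v$ has dimension $n_y$. We abbreviate $\Theta_u=\Theta_{n_u}$ and $\Theta_y=\Theta_{n_y}$.

\subsection{Physical Realizability}

The system~\eqref{sys} is \emph{physically realizable} if it describes an open quantum harmonic oscillator with commutation matrix $\Theta_n$. We use this notion only through the following criterion.

\begin{thm}[{\cite[Theorem 3.4]{JNP}}]\label{thm:jnp}
The system~\eqref{sys} is physically realizable if and only if $B_v=\Theta_nC^T\Theta_y$ and
\begin{equation}\label{pr}
A\Theta_n+\Theta_nA^T+B_v\Theta_yB_v^T+B\Theta_uB^T=0.
\end{equation}
\end{thm}

\begin{definition}
An \emph{implementation} of $G(s)$ is a realization $G(s)=C(sI-A)^{-1}B$, of any even order, for which some $B_v$ makes~\eqref{sys} physically realizable.
\end{definition}

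In~\cite[Definition~2]{TVP}, $G$ is called physically realizable with only direct feedthrough quantum noise when it has a \emph{minimal} implementation.

To a realization $(A,B,C)$ we attach the Riccati equation
\begin{equation}\label{are}
A^TX+XA-XB\Theta_uB^TX+C^T\Theta_yC=0.
\end{equation}
A \emph{solution} of~\eqref{are} always means a real skew-symmetric one. The next result is known~\cite{VP,TVP}, and we include its proof.

\begin{thm}\label{thm:ric}
A realization is similar to an implementation if and only if its equation~\eqref{are} has a non-singular solution.
\end{thm}

\begin{proof}
Put $B_v=\Theta_nC^T\Theta_y$ in~\eqref{pr} and multiply on both sides by $\Theta_n$. Up to sign, the result is~\eqref{are} with $X=\Theta_n$. The similarity $(A,B,C)\mapsto(U^{-1}AU,U^{-1}B,CU)$ maps solutions to solutions by $X\mapsto U^TXU$. Finally, a skew-symmetric matrix is non-singular exactly when it has even order $n$ and is congruent to $\Theta_n$.
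\end{proof}

The Hamiltonian matrix of~\eqref{are} is
\[
H=\begin{bmatrix}A&-B\Theta_uB^T\\-C^T\Theta_yC&-A^T\end{bmatrix}.
\]

\begin{rem}\label{rem:H}
Let $X$ solve~\eqref{are} and put $A_X=A-B\Theta_uB^TX$. Then
\[
\begin{bmatrix}I&0\\-X&I\end{bmatrix}H\begin{bmatrix}I&0\\X&I\end{bmatrix}
=\begin{bmatrix}A_X&-B\Theta_uB^T\\0&-A_X^T\end{bmatrix}.
\]
So the eigenvalues of $H$ are those of $A_X$ and of $-A_X$.
\end{rem}

\section{MAIN RESULT}\label{sec:main}

Let $G$ be a strictly proper $n_y\times n_u$ transfer function matrix with minimal realization $(A,B,C)$ of order $n$, where $n$, $n_u$ and $n_y$ are even and positive. Put
\[
\Phi_J=\Theta_u-G^\sim\Theta_yG.
\]
The two assumptions of~\cite{TVP} are:
\begin{itemize}
\item[\bf A1.] $A$ is Hurwitz.
\item[\bf A2.] No eigenvalue of $A$ is an eigenvalue of $H$.
\end{itemize}

\subsection{A J-Spectral Factorization Problem}

\begin{definition}[{\cite[Definition 3]{TVP}}]
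An $n_u\times n_u$ rational matrix $N$ is a \emph{J-spectral factor} of $\Phi_J$ if
\begin{itemize}
\item[\bf C1.] $\Phi_J=N^\sim\Theta_uN$;
\item[\bf C2.] $N$ is analytic in $\re s\ge0$;
\item[\bf C3.] $N^{-1}(s)$ and $N(s)$ have no common pole;
\item[\bf C4.] $N(\infty)=I$.
\end{itemize}
\end{definition}

Theorem~4 of~\cite{TVP} asserts that, under A1 and A2, $G$ has a minimal implementation if and only if $\Phi_J$ has a J-spectral factor.

To correct this statement we need two more notions. The first is the mirror image of C3:
\begin{itemize}
\item[\bf C5.] $N^{-1}(-s)$ and $N(s)$ have no common pole.
\end{itemize}
A J-spectral factor satisfies C5 if, for example, its inverse is stable.

For the second, assume A1, let $N$ be a J-spectral factor, and take a minimal realization
\begin{equation}\label{stack}
\begin{bmatrix}G(s)\\N(s)-I\end{bmatrix}
=\begin{bmatrix}L\\K\end{bmatrix}(sI-F)^{-1}E.
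\end{equation}
Let $m$ be its order. The matrix $F$ is Hurwitz, so
\begin{equation}\label{lyap}
F^TX+XF+L^T\Theta_yL+K^T\Theta_uK=0
\end{equation}
is satisfied by a unique matrix $X=X_N$. Since $-X_N^T$ also satisfies~\eqref{lyap}, $X_N$ is skew-symmetric. Up to congruence, it depends only on $G$ and $N$.

\begin{thm}\label{thm:main}
Let $G$ be as above, and suppose that A1 holds.
\begin{itemize}
\item[(a)] $G$ has a stable implementation if and only if $\Phi_J$ has a J-spectral factor. A factor $N$ yields a stable implementation of order at most $m+\dim\ker X_N$.
\end{itemize}
Suppose that A2 also holds.
\begin{itemize}
\item[(b)] Equation~\eqref{are} for the minimal realization has a solution if and only if $\Phi_J$ has a J-spectral factor satisfying C5.
\item[(c)] $G$ has a minimal implementation if and only if $\Phi_J$ has a J-spectral factor $N$ satisfying C5 with $X_N$ non-singular.
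\end{itemize}
\end{thm}

Under A1 a minimal implementation is stable. Hence (a) contains the necessity half of~\cite[Theorem~4]{TVP}, even without A2.

\begin{proof}
Both directions rest on one identity.

\begin{claim}\label{cl:id}
Suppose that~\eqref{stack} holds, not necessarily minimally, and that a skew-symmetric $X$ satisfies~\eqref{lyap}. Then
\[
N^\sim\Theta_uN-\Phi_J=T-T^\sim,
\]
where $T(s)=(\Theta_uK+E^TX)(sI-F)^{-1}E$.
\end{claim}

Indeed, with $S=(sI-F)^{-1}$, equation~\eqref{lyap} gives
\[
S^\sim(L^T\Theta_yL+K^T\Theta_uK)S=XS+S^\sim X.
\]
Therefore
\begin{align*}
&N^\sim\Theta_uN+G^\sim\Theta_yG-\Theta_u\\
&\quad=\Theta_uKSE+E^TS^\sim K^T\Theta_u+E^T(XS+S^\sim X)E,
\end{align*}
and the right side is $T-T^\sim$. This proves the claim.

Note also that $\Theta_uK+E^TX=0$ is equivalent to
\begin{equation}\label{gain}
K=\Theta_uE^TX.
\end{equation}
When~\eqref{gain} holds, $K^T\Theta_uK=-XE\Theta_uE^TX$, so~\eqref{lyap} is precisely the Riccati equation~\eqref{are} for $(F,E,L)$.

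\medskip
\noindent\emph{Necessity:} Let $(F,E,L)$ be a stable realization of $G$ whose Riccati equation has a solution $X$. Define $K$ by~\eqref{gain}, and put
\[
N_0(s)=I+K(sI-F)^{-1}E.
\]
Then $N_0$ satisfies C2 and C4, and Claim~\ref{cl:id} with $T=0$ gives C1.

For (a), Theorem~\ref{thm:ric} supplies such a realization. Choose a Hurwitz polynomial $p$ of even degree such that $pN_0^{-1}$ has no pole in $\re s<0$. Then
\[
N(s)=\frac{p(-s)}{p(s)}\,N_0(s)
\]
still satisfies C1, C2 and C4. Its poles lie in $\re s<0$, where $N^{-1}$ has none, so C3 holds.

For (b) and (c), take $(F,E,L)=(A,B,C)$ and $N=N_0$. In case (c), $X$ can be taken non-singular by Theorem~\ref{thm:ric}, since all minimal realizations are similar. We have
\[
N^{-1}(s)=I-K(sI-A_X)^{-1}B.
\]
By Remark~\ref{rem:H}, the poles of $N^{-1}(\pm s)$ are eigenvalues of $H$. The poles of $N$ are eigenvalues of $A$, so A2 gives C3 and C5. The realization~\eqref{stack} is minimal because $(A,B,C)$ is, and hence $X_N=X$.

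\medskip
\noindent\emph{Sufficiency:} Let $N$ be a J-spectral factor, with the minimal realization~\eqref{stack} and $X=X_N$. By C1 and Claim~\ref{cl:id}, $T=T^\sim$. The poles of $T$ lie in $\re s<0$ and those of $T^\sim$ in $\re s>0$. So $T$ has no poles and, being strictly proper, is zero. Controllability of $(F,E)$ now gives~\eqref{gain}. Thus
\begin{equation}\label{key}
X_N\text{ solves~\eqref{are} for the realization }(F,E,L)\text{ of }G.
\end{equation}
Part (a) follows from~\eqref{key}, Theorem~\ref{thm:ric} and the next claim.

\begin{claim}\label{cl:border}
Let $(F,E,L)$ be any stable realization of $G$, of order $m$, whose Riccati equation has a solution $X$ with $\dim\ker X=k$. Then $G$ has a stable realization of order at most $m+k$ whose Riccati equation has a non-singular solution.
\end{claim}

We use induction on $k$. Suppose first that $L$ vanishes on $\ker X$, which includes the case $k=0$. For $w\in\ker X$ the Riccati equation gives $XFw=0$, so $\ker X$ is $F$-invariant. Hence $F$, $E$, $L$ and the bilinear form $X$ pass to the quotient $\mathbb R^m/\ker X$. This preserves stability, the transfer function and the Riccati equation, and it makes $X$ non-singular.

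Otherwise, take $w\in\ker X$ with $Lw\ne0$. For large $\mu>0$ we have $L(\mu I-F)^{-1}w\ne0$. So there is a vector $\ell\in\mathbb R^{n_y}$ such that
\[
z=(\mu I-F^T)^{-1}L^T\Theta_y\ell
\]
satisfies $z^Tw\ne0$. With $R=E\Theta_uE^T$, put
\begin{equation}\label{border}
\begin{aligned}
\hat F&=\begin{bmatrix}F&Rz\\0&-\mu\end{bmatrix},&
\hat E&=\begin{bmatrix}E\\0\end{bmatrix},\\
\hat X&=\begin{bmatrix}X&z\\-z^T&0\end{bmatrix},&
\hat L&=\begin{bmatrix}L&\ell\end{bmatrix}.
\end{aligned}
\end{equation}
Then $(\hat F,\hat E,\hat L)$ is a stable realization of $G$ of order $m+1$. The left side of its Riccati equation at $\hat X$ is skew-symmetric. Its upper left block vanishes by hypothesis, and its upper right block is
\[
F^Tz+(XRz-\mu z)-XRz+L^T\Theta_y\ell=0.
\]
The remaining diagonal entry vanishes by skew-symmetry, so $\hat X$ is a solution.

If $X\xi+tz=0$, then multiplying by $w^T$ gives $t=0$. Hence $\ker\hat X=(\ker X\cap z^\perp)\times\{0\}$, which has dimension $k-1$. The induction hypothesis completes the proof of the claim.

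For (b) and (c), it remains to show that C5 makes $(L,F)$ observable. Then $(F,E,L)$ is a minimal realization of $G$, hence similar to $(A,B,C)$, and both parts follow from~\eqref{key} and Theorem~\ref{thm:ric}.

Suppose that $L(sI-F)^{-1}w\equiv0$. By controllability, $w=\sum_jF^jEa_j$ for finitely many vectors $a_j$. With $a(s)=\sum_js^ja_j$, the difference
\[
(sI-F)^{-1}Ea(s)-(sI-F)^{-1}w
\]
is a polynomial. So $Ga$ and $Na-K(sI-F)^{-1}w$ are polynomials. By C1,
\[
\Theta_uNa=(N^\sim)^{-1}\bigl(\Theta_ua-G^\sim\Theta_yGa\bigr).
\]
The left side can have poles only at poles of $N$. The right side is analytic at those points, by C5 and the stability of $G$. Thus $Na$ is a polynomial, which forces $K(sI-F)^{-1}w\equiv0$. Minimality of~\eqref{stack} gives $w=0$.
\end{proof}

\subsection{Generic Systems}

Once C5 is imposed, the conclusion of~\cite[Theorem~4]{TVP} fails only for exceptional systems.

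\begin{corollary}\label{cor}
Fix even positive $n$, $n_u$ and $n_y$. For Lebesgue-almost every minimal triple $(A,B,C)$ satisfying A1 and A2, $G$ has a minimal implementation if and only if $\Phi_J$ has a J-spectral factor satisfying C5.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:ric} and~\ref{thm:main}(b), it suffices to show that the triples for which~\eqref{are} has a singular solution form a null set. We count dimensions of semialgebraic sets; see~\cite{BCR}.

Fix an even $r<n$. The skew-symmetric $n\times n$ matrices of rank $r$ form one congruence orbit. Its dimension $d$ is the rank of the tangent map $A\mapsto A^TX+XA$ at any of its points $X$. Consider the quadruples $(X,A,B,C)$ that satisfy~\eqref{are} with $X$ in this orbit.

The kernel of $X$ contains independent vectors $w_1,w_2$, and~\eqref{are} gives $(Cw_1)^T\Theta_yCw_2=0$. For each $X$, this is a non-trivial polynomial condition on $C$. For each $(X,B,C)$, the admissible matrices $A$ form an empty set or an affine space of dimension $n^2-d$. The quadruples therefore form a set of dimension at most
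\[
d+(nn_u+nn_y-1)+(n^2-d).
\]
This is less than the dimension of the space of triples, so the projection to that space is a null set.
\end{proof}

\section{EXAMPLES}\label{sec:ex}

Each example below satisfies A1 and A2 and has a J-spectral factor, but has no minimal implementation. Each therefore disproves~\cite[Theorem~4]{TVP}.

\subsection{Example 1}

This example shows that C5 cannot be omitted from Theorem~\ref{thm:main}(b). Let $n=n_u=n_y=2$ and
\[
A=\diag(-1,-2),\qquad B=I,\qquad C=\diag(1,3).
\]
This realization is minimal and stable. Also
\[
\det(sI-H)=(s^2+s+1)(s^2-s+1),
\]
so A2 holds.

\subsubsection{J-Spectral Factorization}
We have
\[
\Phi_J=\begin{bmatrix}0&\phi\\-\phi^\sim&0\end{bmatrix},
\]
where
\[
\phi(s)=1-\frac{3}{(1-s)(s+2)}=\frac{s^2+s+1}{(s-1)(s+2)}.
\]
Let $N=\diag(N_1,N_2)$ with
\[
N_1(s)=\frac{s-2}{s+1},\qquad N_2(s)=\frac{s^2+s+1}{(s+2)^2}.
\]
Then $N_1^\sim N_2=\phi$, which is C1. Conditions C2 and C4 are clear. The poles of $N$ are $-1$ and $-2$, while those of $N^{-1}$ are $2$ and $(-1\pm i\sqrt3)/2$. So C3 holds, although C5 does not. The factor has McMillan degree $3$, contrary to Claim~1 of~\cite{TVP}.

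\subsubsection{Physical Realizability}
Every skew-symmetric $2\times2$ matrix has the form $xJ$, and~\eqref{are} becomes
\[
x^2-3x+3=0.
\]
There is no real root. By Theorem~\ref{thm:ric}, $G$ has no minimal implementation.

Theorem~\ref{thm:main}(a) does give a stable implementation of order four. Here $m=3$, and one step of~\eqref{border} with $\mu=1$ and $\ell=(-1,0)^T$ produces
\[
\hat F=\begin{bmatrix}-1&0&0&1\\0&-2&0&0\\0&1&-2&0\\0&0&0&-1\end{bmatrix},\qquad
\hat E=\begin{bmatrix}1&0\\0&1\\0&0\\0&0\end{bmatrix},
\]
\[
\hat L^T=\begin{bmatrix}1&0\\0&3\\0&0\\-1&0\end{bmatrix},\qquad
\hat X=\begin{bmatrix}0&3&-3&0\\-3&0&0&1\\3&0&0&0\\0&-1&0&0\end{bmatrix}.
\]
The matrix $\hat X$ solves the Riccati equation of $(\hat F,\hat E,\hat L)$, and $\det\hat X=9$.

\subsection{Example 2}

This example shows that the non-singularity of $X_N$ cannot be omitted from Theorem~\ref{thm:main}(c), even when $N$ has degree $n$ and a stable inverse. Let $n=n_u=n_y=4$. Let $\Pi$ be the permutation matrix that exchanges the second and third coordinates, so that
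\[
\Omega:=\Pi\Theta_4\Pi=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
Take $A=\diag(A_1,A_2)$, $B=\Pi$ and $C=\Pi\diag(I,M)$, where
\[
A_1=\begin{bmatrix}0&-1\\1&-1\end{bmatrix},\qquad
A_2=\begin{bmatrix}-1&1\\-3&0\end{bmatrix},
\]
\[
M=\begin{bmatrix}1&0\\-2&1\end{bmatrix}.
\]
The realization is minimal because $B$ and $C$ are invertible. The characteristic polynomials of $A_1$ and $A_2$ are $s^2+s+1$ and $s^2+s+3$, so A1 holds. Equation~\eqref{are} reads
\begin{equation}\label{ex2}
A^TX+XA-X\Omega X+\begin{bmatrix}0&M\\-M^T&0\end{bmatrix}=0.
\end{equation}

\subsubsection{J-Spectral Factorization}
Put
\[
X=\begin{bmatrix}0&P\\-P^T&0\end{bmatrix},\qquad
P=\begin{bmatrix}0&0\\-1&0\end{bmatrix}.
\]
Since $P^2=0$, we have $X\Omega X=0$. Also $A_1^TP+PA_2+M=0$. So $X$ solves~\eqref{ex2}, and it has rank two. Moreover,
\[
A_X=A-\Omega X=\diag\left(\begin{bmatrix}0&-2\\1&-1\end{bmatrix},\begin{bmatrix}-1&1\\-4&0\end{bmatrix}\right).
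\]
The two blocks have characteristic polynomials $s^2+s+2$ and $s^2+s+4$. Thus $A_X$ is Hurwitz, and A2 holds by Remark~\ref{rem:H}.

The necessity part of the proof of Theorem~\ref{thm:main} gives a factor
\[
N(s)=\Pi(sI-A_X)(sI-A)^{-1}\Pi
\]
that satisfies C1--C5. It has McMillan degree four, and both $N$ and $N^{-1}$ are stable.

\subsubsection{Physical Realizability}
We show that $X$ is the only solution of~\eqref{ex2}. If $X+D$ is a solution, then
\begin{equation}\label{diff}
A_X^TD+DA_X=D\Omega D.
\end{equation}
Being skew-symmetric, $D$ has rank $0$, $2$ or $4$.

Suppose that the rank is $4$. Then $Z=D^{-1}$ satisfies
\[
A_XZ+ZA_X^T=\Omega.
\]
Since $A_X$ is Hurwitz, this equation determines $Z$. Substitution shows that
\[
Z=\begin{bmatrix}0&-P^T\\P&0\end{bmatrix}.
\]
This matrix is singular, a contradiction.

Suppose that the rank is $2$. By~\eqref{diff}, $\ker D$ is a real $A_X$-invariant plane. The two blocks of $A_X$ have distinct characteristic polynomials, both irreducible over $\mathbb R$. So $\ker D$ is spanned by the first two or the last two coordinate vectors. Thus $D=\diag(0,cJ)$ or $D=\diag(cJ,0)$ for a scalar $c$, and in both cases $D\Omega D=0$. Since $A_X$ is Hurwitz,~\eqref{diff} gives $D=0$, again a contradiction.

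The only solution of~\eqref{ex2} is therefore singular. By Theorem~\ref{thm:ric}, $G$ has no minimal implementation.

\section{CONCLUSION AND FUTURE WORK}\label{sec:conc}

\subsection{Conclusion}
For a stable, strictly proper $G$, the factorization condition of~\cite{TVP} is necessary but not sufficient for a minimal implementation with only direct feedthrough noise. It is equivalent to the existence of a stable implementation. Under A2, a minimal implementation exists exactly when some factor also satisfies C5 and has $X_N$ non-singular.

\subsection{Future Work}
Theorem~\ref{thm:main}(a) bounds the order of a stable implementation in terms of a chosen factor. It would be useful to determine the least such order directly from $G$.

\end{document}
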